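# Which Feasible Sets Make Projection-Free Non-convex Minimization Easier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-free methods run on particular feasible sets, such as simplices, matching polytopes and nuclear norm balls. The lower bounds that support their optimality use domains chosen by an adversary. We ask whether a method tailored to its feasible set can make fewer derivative queries, and we answer this for non-convex finite sums with oracles of any order $p$.

On every set that is far from all subspaces of a certain polynomial dimension, including high-dimensional instances of the sets above, the complexity is $\Theta(n+\min\{n^{1-1/(2p)}\epsilon^{-1-1/p},\epsilon^{-3}\})$. A Frank–Wolfe method attains this rate. A family of sets admits an asymptotically better rate if and only if its Kolmogorov widths tend to zero uniformly. The lower bound extends to individually smooth components with a logarithmic loss, and with no loss on nuclear norm balls.

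## 1 Introduction

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $D$. For smooth, possibly non-convex components $f_i$, the problem is

$$\min_{x\in\mathcal C} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

and a point $x\in\mathcal C$ is accepted when its Frank–Wolfe gap satisfies

$$V_{\mathcal C}(x;f)=\max_{v\in\mathcal C}\langle\nabla f(x),x-v\rangle\le\epsilon D.\tag{2}$$

Shen et al. (2019) reach (2) with their Normalized Frank–Wolfe Update (NFWU), which accesses $\mathcal C$ through a linear optimization oracle (LO). It needs $O(\sqrt n/\epsilon^2)$ component gradients. With their curvature-aided estimator CASPIDERG, it needs $O(\max\{n^{3/4}/\epsilon^{3/2},1/\epsilon^2\})$ component gradients and Hessians.

Their motivating sets are the nuclear norm ball and the flow, matching and matroid polytopes. Their evidence for optimality comes from a Euclidean ball and from the unconstrained problem, which they regard as easier. However, the known unconstrained hard instances outgrow every fixed diameter. Moreover, the sets of interest can be far smaller than balls: the inradius of a simplex tends to zero with its dimension. This leaves three questions:

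1. Is the term $1/\epsilon^2$ in the curvature-aided bound necessary?
2. Can the shape of $\mathcal C$ be used to save derivative queries?
3. If so, for which sets?

Our answers are as follows.

**[C1]** A gradient estimator whose expected batch size may be below one removes the term $1/\epsilon^2$. It keeps the $O(1/\epsilon^2)$ LO cost of NFWU and works at every order $p$.

**[C2]** Sets that lie close to low-dimensional subspaces allow a further saving.

**[C3]** No other family of sets does. Our main result is a lower bound on each individual wide set. It holds for all randomized algorithms, even those that know the set completely.

**Table 1.** Query complexity for fixed diameter, smoothness and initial gap, with $n\le\epsilon^{-2}$.

| Order | Shen et al. (2019) | Instances of Wu et al. (2026), cut to fit a ball | Here, on every wide set |
|---|---|---|---|
| $p=2$ | $O(\max\{n^{3/4}\epsilon^{-3/2},\epsilon^{-2}\})$ | at best $\Omega(n^{1/2}\epsilon^{-1})$ | $\Theta(n^{3/4}\epsilon^{-3/2})$ |
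| $p\ge3$ | – | at best $\Omega(n^{1-1/p}\epsilon^{-2/p})$ | $\Theta(n^{1-1/(2p)}\epsilon^{-1-1/p})$ |

## 2 Related Work and Preliminaries

### 2.1 Wide and Thin Feasible Sets

The Kolmogorov width of $\mathcal C$ is

$$w_M(\mathcal C)=\inf_{A}\max_{x\in\mathcal C}\operatorname{dist}(x,A),$$

where $A$ ranges over affine subspaces of dimension at most $M$.

Suppose $\mathcal C$ contains $N$ orthogonal vectors of norm at least $D/2$, and let $M\le N/2-1$. Each $A$ lies in a linear subspace of dimension at most $N/2$. By Bessel's inequality, one of the vectors has at least half of its squared norm outside that subspace. Hence $w_M(\mathcal C)\ge D/3$. This applies to:

- the simplex and the $\ell_1$ ball in $\mathbb R^N$;
- the nuclear norm ball of matrices with $N$ rows;
- the perfect matching polytope of $K_{N,N}$;
- the base polytope of a matroid with $N$ disjoint bases;
- the unit flow polytope of a layered network with $N$ edge-disjoint source–sink paths.

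**Example (a thin family).** The isotonic constraint $0\le x_1\le\dots\le x_d\le1$ has $D=\sqrt d$. For $M\le d$, approximate $x$ by a constant on each of $M$ intervals of length at most $2d/M$. The oscillations on these intervals sum to at most one, so $w_M\le D\sqrt{2/M}$ in every dimension.

### 2.2 Known Complexity Bounds

Without constraints, the optimal rate is $n+n^{1-1/(2p)}\epsilon^{-1-1/p}$. The lower bounds are due to Carmon et al. (2020) for $n=1$, Fang et al. (2018) and Peng et al. (2026) for $p=1$, and Wu et al. (2026) for $p\ge2$. The last work is the closest to ours. Its instances require orthogonal steps of length $r\asymp(\sqrt n\,\epsilon)^{1/p}$, each costing about $n$ queries. Only $D^2/r^2$ such steps fit in diameter $D$, which explains the entries in Table 1.

With constraints, Yurtsever et al. (2019) also obtained the first-order upper bound. Buzaglo and Kornowski (2026) prove a lower bound for the Frank–Wolfe gap that matches minibatch stochastic Frank–Wolfe. For $n=1$, Hamaguchi et al. (2026) determine the optimal numbers of derivative and projection calls. These are worst cases over feasible sets. Vijaykumar (2022) gives set-specific bounds for Frank–Wolfe iterations on convex problems. We know of no earlier characterization of the sets on which the non-convex rates are optimal.

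We borrow several ideas:

- Taylor control variates come from Zhou and Gu (2022).
- Starting descent from the best point of a net comes from Vavasis (1993).
- Chains of hidden directions come from Carmon et al. (2020).
- Sparse hiding follows Arjevani et al. (2023).
- Dense hiding, normalized alignments and the simulated oracle follow Peng et al. (2026) and Wu et al. (2026).
- Tubes around long paths in bounded domains go back to Hirsch et al. (1989); see also Hubáček and Yogev (2017).

The new construction couples a chain to such a tube, so that old steps can be erased and descent is always possible towards a point of bounded $\ell_1$ norm.

### Assumptions and Notations

Fix an integer $p\ge1$. Positive constants $c,C$ and those hidden in $O(\cdot)$ depend only on $p$. Tensors carry the Euclidean operator norm.

**(Initial gap)** We are given $x^0\in\mathcal C$ with $f(x^0)-\min_{\mathcal C}f\le\Delta$.

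**(Smoothness)** For uniform $i\in[n]$ and all $x,y\in\mathcal C$,

$$\big(\mathbb E_i\|\nabla^pf_i(x)-\nabla^pf_i(y)\|^2\big)^{1/2}\le L_p\|x-y\|.\tag{3}$$

Shen et al. state this without squares, but their variance bounds use (3). *Individual* smoothness means that each $\nabla^p f_i$ is $L_p$-Lipschitz.

**(Oracle)** A query $(i,x)\in[n]\times\mathcal C$ returns $f_i(x),\nabla f_i(x),\dots,\nabla^pf_i(x)$.

Let $\operatorname{Cost}(\mathcal C)$ be the least query budget with which a randomized algorithm that knows $\mathcal C$ reaches (2) with probability at least $2/3$ on every instance. Let $\operatorname{Cost}_{\rm ind}(\mathcal C)\le\operatorname{Cost}(\mathcal C)$ be the same quantity under individual smoothness. For a length $w$, put

$$K_w=\frac{L_pw^{p+1}}{\epsilon D},\qquad H=\frac{\Delta}{\epsilon D},\qquad 
\mathcal R(w)=n+\min\{n,K_w^2\}^{1-\frac1{2p}}K_w^{\frac1p}\min\{K_w,H\}.$$

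## 3 Frank–Wolfe Updates with Fractional Batches

Given gradient estimates $g^t$ and a step size $\eta\le D$, NFWU iterates

$$v^t\in\operatorname*{argmin}_{v\in\mathcal C}\langle g^t,v\rangle,\qquad x^{t+1}=x^t+\frac\eta D(v^t-x^t).$$

It returns one of $x^0,\dots,x^{T-1}$ uniformly at random.

Let $\mathcal T_i$ be the order-$p$ Taylor polynomial of $f_i$ at an anchor $\tilde x$, initially $x^0$. Put $\mathcal T=\mathbb E_i\mathcal T_i$ and $r_i=\nabla f_i-\nabla\mathcal T_i$. Let $L$ be a Lipschitz constant of $\nabla f$ on $\mathcal C$. If none is supplied, $\max_{\mathcal C}\|\nabla^2\mathcal T\|+L_pD^{p-1}$ is one. Set

$$\beta=\min\{n,K_D^2\},\qquad R=(\epsilon\sqrt\beta/L_p)^{1/p}\le D,\qquad E=\lceil LR/\epsilon\rceil,\qquad\eta=R/E.$$

For real $b\in(0,n]$, let $\operatorname{Avg}_b(u_i)=b^{-1}\sum_{i\in S}u_i$, where $S$ contains each index independently with probability $b/n$.

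> **GE 1 (fractional batches)**
>
> 1. If $E\mid t$ and $\beta=n$, move the anchor to $x^t$ and set $h^t=0$.
> 2. If $E\mid t$ and $\beta<n$, keep the anchor and set $h^t=\operatorname{Avg}_\beta(r_i(x^t))$.
> 3. If $E\nmid t$, set $h^t=h^{t-1}+\operatorname{Avg}_{\beta/E}(r_i(x^t)-r_i(x^{t-1}))$.
> 4. Return $g^t=\nabla\mathcal T(x^t)+h^t$.

**Theorem 3.1.** *Let $K_D\ge1$. With GE 1 and $T=\lceil\Delta/(\epsilon\eta)\rceil$, the output of NFWU satisfies $\mathbb EV_{\mathcal C}\le3\epsilon D$. The expected number of queries is*

$$O\big(n+\beta^{1-1/(2p)}K_D^{1/p}H\big).$$

*If $L_p\epsilon^{p-1}\le L^p$, the number of LO calls is at most $1+2L\Delta/\epsilon^2$.*

For $p=2$ the query bound is $O(n+n^{3/4}\sqrt{L_2}\,\Delta/\epsilon^{3/2})$. The extra term $1/\epsilon^2$ for CASPIDERG arises from rounding its batch size up to one.

*Proof.* For $x,y\in\mathcal C$ within distance $R$ of the anchor,

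$$\big(\mathbb E_i\|r_i(x)-r_i(y)\|^2\big)^{1/2}\le L_pR^{p-1}\|x-y\|.$$

For $p=1$ this is (3). For $p\ge2$, Taylor's formula and Minkowski's inequality bound the root mean square of $\|\nabla r_i\|$ by $L_pR^{p-1}$, and we integrate along the segment. All iterates are within $R$ of their anchor, because $E\eta=R$, and $R=D$ when $\beta<n$.

The estimate $\operatorname{Avg}_b(u_i)$ is unbiased, with variance at most $\mathbb E_i\|u_i\|^2/b$. Since $r_i(\tilde x)=0$, the first step of an epoch has variance at most $L_p^2R^{2p}/\beta=\epsilon^2$. Each later step adds a martingale increment of variance at most $(E/\beta)L_p^2R^{2p-2}\eta^2=\epsilon^2/E$. Thus $\mathbb E\|g^t-\nabla f(x^t)\|^2\le2\epsilon^2$.

The choice of $v^t$ gives $\langle\nabla f(x^t),x^t-v^t\rangle\ge V_{\mathcal C}(x^t;f)-D\|g^t-\nabla f(x^t)\|$. As in Shen et al., smoothness then yields

$$\frac{V_{\mathcal C}(x^t;f)}D\le\frac{f(x^t)-f(x^{t+1})}\eta+\|g^t-\nabla f(x^t)\|+\frac{L\eta}2.$$

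Averaged over $t$, the right side has expectation at most $(1+\sqrt2+\frac12)\epsilon<3\epsilon$.

The first anchor costs $n$ queries. Each of the $\lceil\Delta/(\epsilon R)\rceil$ epochs costs at most $3\beta$ in expectation, which gives the query bound. Finally, $L_p\epsilon^{p-1}\le L^p$ implies $R\ge\epsilon/L$, and hence $\eta\ge\epsilon/(2L)$. □

## 4 Savings on Thin Sets

On a thin set, a fixed amount of preprocessing reduces the initial gap.

**Theorem 4.1.** *If $K_D\ge1$ and $w_M(\mathcal C)<w$, then*

$$\operatorname{Cost}(\mathcal C)=O\Big(n(1+2D/w)^M+\min\{n,K_D^2\}^{1-\frac1{2p}}K_D^{\frac1p}\min\{K_w,H\}\Big).$$

*In particular, $M=0$ and $w=2D$ give $\operatorname{Cost}(\mathcal C)=O(\mathcal R(D))$ for every $\mathcal C$.*

*Proof.* Take a maximal $3w$-separated subset of $\mathcal C$. Its projection onto a suitable subspace of dimension at most $M$ is $w$-separated. By volume comparison it has at most $(1+2D/w)^M$ points.

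Compute the Taylor polynomial of $f$ at each point, and minimize it over the part of $\mathcal C$ within distance $3w$. These parts cover $\mathcal C$, and on each of them the Taylor error is at most $L_p(3w)^{p+1}$. The minimizer with the smallest model value therefore has gap at most $2L_p(3w)^{p+1}$. Start there if this bound is below $\Delta$.

Apply Theorem 3.1 with accuracy $\epsilon/18$, and stop if the cost exceeds six times its expected bound. By Markov's inequality, each of the two ways to fail has probability at most $1/6$. □

**Remark 4.1.** Minimizing the Taylor models uses no queries, but may be computationally expensive. Theorem 3.1 alone attains $O(\mathcal R(D))$ when $\Delta\le L_pD^{p+1}$.

## 5 Lower Bound on Every Wide Set

We now show that $\mathcal R$ is also a lower bound, with the diameter replaced by a width.

**Theorem 5.1.** *There is a constant $K_0=K_0(p)$ with the following property. Let $\mathcal C$ and $x^0\in\mathcal C$ be arbitrary, let $0<w\le D$, and suppose $\min\{K_w,H\}\ge K_0$. Put $k=\lceil K_0\log(2nK_w)\rceil$.*

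*(a) If $w_M(\mathcal C)\ge w$ for some $M\ge(K_wD/w)^{16}$, then $\operatorname{Cost}(\mathcal C)\ge c\,\mathcal R(w)$.*

*(b) If $w_M(\mathcal C)\ge w$ for some $M\ge(kK_wD/w)^4$, and $K_{w/\sqrt k}\ge K_0$, then $\operatorname{Cost}_{\rm ind}(\mathcal C)\ge c\,\mathcal R(w/\sqrt k)$.*

*(c) If a $1$-Lipschitz affine image of $\mathcal C$ contains a Euclidean ball of radius $w$ and dimension at least $kK_w^2$, then $\operatorname{Cost}_{\rm ind}(\mathcal C)\ge c\,\mathcal R(w)$.*

*The instances in (a) and (c) also satisfy the corresponding smoothness condition of each order $1\le j<p$, with constant $L_pw^{p-j}$.*

Every wide set listed in Section 2.1 therefore has complexity $\Theta(\mathcal R(D))$ once $N$ is polynomially large. Taking the first column maps a nuclear norm ball onto a Euclidean ball, so (c) applies to it. The last assertion covers the setting of Shen et al., where both gradients and Hessians are Lipschitz, whenever $L\ge L_2w$.

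The idea of the proof is as follows. A chain of orthogonal steps soon leaves $\mathcal C$, so completed steps must be erasable without losing the decrease they produced. We add a *clock*, which is a position along a long curve inside an $\ell_1$ ball. Only the links near the clock's current reading affect the objective. An occasional large hidden coordinate, called a *marker*, holds the credit for all earlier links. If the nearby links are complete, the clock moves forward. If they are absent, it moves back. In every other case a link has a large gradient. The details are in the appendix.

Together, Theorems 4.1 and 5.1 answer the question in the title.

**Corollary 5.2.** *Fix $n,p,L_p,\Delta$. Let $\mathfrak F$ be a family of compact convex sets of diameter $D$, in arbitrary dimensions. Define*

$$w_\infty=\lim_{M\to\infty}\sup_{\mathcal C\in\mathfrak F}w_M(\mathcal C),\qquad A=n^{1-\frac1{2p}}L_p^{\frac1p}\min\{\Delta,L_pw_\infty^{p+1}\}.$$

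*As $\epsilon\to0$, the lower and upper limits of $\epsilon^{1+1/p}\sup_{\mathcal C\in\mathfrak F}\operatorname{Cost}(\mathcal C)$ lie between $c(w_\infty/D)^{1+1/p}A$ and $CA$. In particular, the complexity on $\mathfrak F$ is $o(\epsilon^{-1-1/p})$ if and only if $w_\infty=0$.*

*Proof.* For $w>w_\infty$, a single $M$ satisfies $w_M(\mathcal C)<w$ throughout $\mathfrak F$. The first term in Theorem 4.1 is then independent of $\epsilon$. For $0<w<w_\infty$ and every $M$, some member of $\mathfrak F$ has $w_M\ge w$, so Theorem 5.1(a) applies. Let $w\to w_\infty$ in both bounds. □

## Conclusion

The standard projection-free domains, in high dimension, are as hard as any set of the same diameter. On each of them, NFWU with fractional batches and a warm start makes an optimal number of derivative queries. Only families with vanishing widths are asymptotically easier.

We have not optimized the required dimension. We also leave open whether the logarithm in Theorem 5.1(b) and the factor $(w_\infty/D)^{1+1/p}$ in Corollary 5.2 are necessary.

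## 6 Appendix: Proof of Theorem 5.1

The parameters below are independent of those in Section 3. Fix integers $J\ge4$ and $m\ge1$, and a real $\beta\in[1,n]$. Put $T=Jm$ and $r=1/m$.

### 6.1 From Widths to $\ell_1$ Balls

**Lemma 6.1.** *If $w_M(\mathcal C)\ge w$ and $M\ge16d'^2D^2/w^2$, there is a $(3/w)$-Lipschitz affine map into $\mathbb R^{d'}$ that sends $x^0$ to $0$ and whose image of $\mathcal C$ contains the unit $\ell_1$ ball.*

*Proof.* Successively choose $v_1,\dots,v_M\in\mathcal C$, each at distance at least $w$ from the affine hull of $x^0$ and its predecessors. Apply Gram–Schmidt to the vectors $v_j-x^0$ to obtain orthonormal $q_j$. The matrix $A_{ij}=\langle q_i,v_j-x^0\rangle$ has diagonal entries at least $w$ and columns of norm at most $D$.

For a uniform subset $S$ of size $2d'$, the off-diagonal part of $A_{SS}$ has expected squared Frobenius norm at most $(2d'/M)^2MD^2\le w^2/4$. Some $S$ therefore has $\|A_{SS}^{-1}\|\le2/w$. The map

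$$x\mapsto[\,I,\,-I\,]\,A_{SS}^{-1}\big(\langle q_i,x-x^0\rangle\big)_{i\in S}$$

is $(2\sqrt2/w)$-Lipschitz. It sends the points $v_j$, $j\in S$, to the signed basis vectors. □

### 6.2 The Clock

Let $\vartheta$ be smooth, equal to $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$, with $\vartheta'>0$ on $(0,1)$. Let $e_1,e_2,\dots$ be the standard basis of $\ell_2$, and put $e_0=0$. Define $\alpha(s)=0$ for $s\le0$, and

$$\alpha(s)=\cos\vartheta(s-j)\,e_j+\sin\vartheta(s-j)\,e_{j+1}\qquad(j\le s\le j+1,\ j=0,1,\dots).$$

Let $\iota$ be smooth and nondecreasing, with $\iota(s)=s$ for $s\le1$ and $\iota(s)=2$ for $s\ge2$. The clock curve is

$$\gamma(s)=\big(\iota(s),\alpha(s),\alpha(s-\tfrac12)\big).$$

It has the following properties.

- For $s\le0$, $\gamma(s)=(s,0,0)$. For $s\ge0$, the norm $\|\gamma(s)\|$ is nondecreasing and at most $\sqrt6$.
- The vectors $\gamma(s)$ and $\gamma'(s)$ are supported on a common set of at most five coordinates.
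- The curve is smooth and injective. Also $\gamma'\ne0$, since the two copies of $\alpha$ never stop together for $s>1$.
- For $s\ge2$, increasing $s$ by one only shifts coordinates. If $|s-s'|\ge2$, then $\|\gamma(s)-\gamma(s')\|\ge1$.

By compactness, each derivative of $\gamma$ is bounded, $\|\gamma'\|\ge c$, and $\|\gamma(s)-\gamma(s')\|\ge c\min\{1,|s-s'|\}$.

Let $U$ be the open $\rho$-neighborhood of the curve, for a small constant $\rho\le1/2$. For $z\in U$, the parameters $s$ with $\|z-\gamma(s)\|<\rho$ lie in an interval of length $O(\rho)$. On this interval, $\frac12\|z-\gamma(s)\|^2$ has second derivative $\|\gamma'\|^2-\langle z-\gamma,\gamma''\rangle\ge c$. Hence $z$ has a unique nearest point $\gamma(\tau)$, where $\tau=\tau(z)$.

Write $\nu=z-\gamma(\tau)$ and $\hat\gamma=\gamma'(\tau)/\|\gamma'(\tau)\|$. Differentiating $\langle\nu,\gamma'(\tau)\rangle=0$ gives

$$\nabla\tau=\mu\hat\gamma,\qquad\mu=\frac{\|\gamma'\|}{\|\gamma'\|^2-\langle\nu,\gamma''\rangle}\in[c,C].$$

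Further differentiation bounds the derivatives of $\tau$ of orders $1,\dots,p+1$ uniformly on $U$.

To close the ends of the tube, set

$$\zeta(s)=\operatorname{dist}(s,[0,J+1])^{p+3},\qquad u=\|\nu\|^2+\zeta(\tau),\qquad\nabla u=2\nu+\mu\zeta'(\tau)\hat\gamma.$$

Since $|\zeta'|=(p+3)\zeta^{1-1/(p+3)}$, we can shrink $\rho$ so that $\mu|\zeta'|\ge2\zeta$ whenever $\zeta\le\rho^2$. Put $\delta=\rho^2/8$, and fix smooth nonnegative functions on $[0,\infty)$ as follows:

- $\chi_0$ is nondecreasing, equals $u$ for $u\le2\delta$, and is constant for $u\ge4\delta$;
- $\chi_1=1$ for $u\le\delta$, and $\chi_1=0$ for $u\ge2\delta$;
- $\chi_2=1$ for $u\le4\delta$, and $\chi_2=0$ for $u\ge6\delta$.

Outside $U$, set $u=\infty$, so that the three functions take their eventual constant values. Where $u\le6\delta$, we have $-1<\tau<J+2$ and $\|z\|<3$. From now on, restrict $z$ to the $2J+5$ coordinates used by that part of the curve.

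### 6.3 The Hard Function

The second variable is $y=(y_1,\dots,y_T)$. Each *level* $y_t$ consists of $N$ blocks of dimension $k$. Level $t$ hides a unit vector $\theta_t$ supported on one block. It also has *rows* $\theta_{t,1},\dots,\theta_{t,n}$, supported on the same block, whose average is $\theta_t$.

Apply $\phi_h(x)=x/\sqrt{h^2+\|x\|^2}$ to each block, and define the alignments

$$a_t=\langle\theta_t,\phi_r(y_t)\rangle,\qquad\bar a_t=\langle\theta_t,\phi_1(y_t)\rangle.$$

They have the same sign, and $|\bar a_t|\le|a_t|<1$. Set both equal to $1$ for $t\le0$, and to $0$ for $t>T$. The markers are the levels divisible by $m$.

Fix the following smooth functions:

- $\Psi$ is nondecreasing, equals $0$ up to $1/16$, and equals $1$ from $1/8$ on;
- $\Phi(a)=a$ for $a\le1/4$, $0\le\Phi'\le1$, and $\Phi$ is constant from $1/2$ on;
- $\omega\ge0$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$;
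- $\kappa\ge0$ has compact support in $(-1,1)$, and $\sum_{j\in\mathbb Z}\kappa(s-j)=1$.

With $G=1+400\|\omega'\|_\infty$, define

$$\ell_t=r\,[\Psi(a_{t-1})+\Psi(a_{t+1})]\,[1+\Phi(a_t)]+\mathbf 1_{m\mid t}\,\Psi(a_t)\Phi(\bar a_t),$$

$$\Sigma(\tau,y)=\sum_{j\in\mathbb Z}\kappa(\tau-j)\Psi(\bar a_{jm}/2),\qquad Q(\tau,y)=16\sum_{t=1}^T\omega(\tau-t/m)\ell_t+2G\tau\Sigma.$$

Call level $t$ *active* if $|t/m-\tau|\le2$. There are at most $5m$ active levels, including at most five markers. The active $\ell_t$ are nonnegative and sum to at most $25$. Hence the first part of $Q$ has $\tau$-derivative at most $G-1$ in absolute value.

Let $W(z)=\chi_0(u)(1+\|z\|^2)$, and let $\Lambda$ be a large constant. With $b$ ranging over all blocks $y^{(b)}$ of all levels, put

$$F=\Lambda JW+G\tau\chi_2(u)-\chi_1(u)Q+\sum_b\Big(\sqrt{r^2+\|y^{(b)}\|^2}-r\Big),$$

$$F_i=F-16r\chi_1(u)\sum_{t=1}^T\omega(\tau-t/m)\Psi(a_{t-1})\langle\theta_{t,i}-\theta_t,\phi_r(y_t)\rangle.$$

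Then $\mathbb E_iF_i=F$, $F(0)\le0$, and $\inf F\ge-CJ$.

**Lemma 6.2 (smoothness).** *Let $\xi_{t,i}=1+\|\theta_{t,i}-\theta_t\|$. Suppose that for each $t$, the root mean square of $\xi_{t,i}$ over $i$ is at most $7\sqrt\beta$. Then, for $1\le j\le p$, the $F_i$ satisfy (3) at order $j$ with constant $C(J+\sqrt\beta\,m^j)$. If every $\xi_{t,i}\le7\sqrt\beta$, they satisfy it individually.*

*Proof.* The terms $\Lambda JW$, $G\tau\chi_2$ and $2G\tau\chi_1\Sigma$ have derivatives of order $j+1$ bounded by $CJ$. By homogeneity, $\|\nabla^l\phi_h(x)\|\le C(h^2+\|x\|^2)^{-l/2}$ on each block. The sum over blocks in $F$ is separable, so it contributes at most $Cm^j$.

The rest of $F_i$ has the form $\sum_t\chi_1(u)\omega(\tau-t/m)\ell_{t,i}(y)$. Here $\ell_{t,i}$ involves only levels $t-1,t,t+1$, and

$$|\ell_{t,i}|\le C\xi_{t,i},\qquad\|\nabla^l\ell_{t,i}\|\le C\xi_{t,i}m^{l-1}\quad(1\le l\le p+1).$$

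For the marker term, this uses that $|\Phi(\bar a_t)|$ is at most the norm of the hidden block.

Take unit directions $h^0,\dots,h^j$, and let $\eta_t^l$ be the norm of $h^l$ on those three levels. Then $\eta_t^l\le1$ and $\sum_t(\eta_t^l)^2\le3$. By Leibniz's rule and Cauchy–Schwarz, the derivative of the rest in these directions is at most

$$C\sum_{t\text{ active}}\xi_{t,i}\big(m^{j-1}+m^j\eta_t^0\eta_t^1\big)\le Cm^{j-1}\sum_{t\text{ active}}\xi_{t,i}+Cm^j\Big(\sum_t\xi_{t,i}^2(\eta_t^0)^2\Big)^{1/2}.$$

The right side does not involve $h^1,\dots,h^j$. Its root mean square over $i$, or its maximum in the individual case, is at most $C\sqrt\beta\,m^j$. Integrate along a segment in direction $h^0$ and apply Minkowski's inequality. □

### 6.4 The Gap Is Large Until the Chain Ends

We begin with a single block.

**Lemma 6.3.** *Let $\theta$ be a unit vector and $a^{(h)}(x)=\langle\theta,\phi_h(x)\rangle$. Consider a finite sum*

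$$g=\phi_r(x)-\sum_hA_h\nabla a^{(h)}(x),\qquad r\le h\le\bar h,$$

*where $A_h\ge0$, and $A_h=0$ whenever $a^{(h)}(x)>1/2$.*

*(i) We have $\langle g,x\rangle\ge-\bar h\|g\|$.*

*(ii) If $A_h\ge16h$ and $a^{(h)}(x)\le1/4$ for some $h$, then $\|g\|\ge1/4$.*

*Proof.* Write $a=a^{(h)}(x)$ and $S=\sqrt{h^2+\|x\|^2}$. For $s>0$,

$$\langle\nabla a,s\theta-x\rangle=\frac{s(1-a^2)-ah^2/S}{S}.\tag{4}$$

This is nonnegative if $s\ge h$ and $a\le1/2$. It is also nonnegative if $s\ge\|x\|$, because $1-a^2\ge h^2/S^2$ and $a\le\|x\|/S$.

(i) For $\|x\|\le\bar h$, use Cauchy–Schwarz. Otherwise (4) gives $\langle g,x-\bar h\theta\rangle\ge\langle\phi_r(x),x-\bar h\theta\rangle\ge0$, which implies the claim.

(ii) For the given $h$, put $\lambda=h/S$ and $q=x/S-\theta$, so $\|q\|\le2$. Since $S\ge\|x\|$, every alignment term contributes nonnegatively to $\langle g,q\rangle$. The given term contributes at least

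$$16\lambda(1-a^2-a\lambda^2)\ge12\lambda^3.$$

If $\lambda\ge1/2$, then $\langle\phi_r(x),q\rangle\ge-1$ gives $\langle g,q\rangle\ge1/2$. If $\lambda<1/2$, then $\langle\phi_h(x),q\rangle=1-\lambda^2-a\ge1/2$. As $\phi_r(x)$ equals $\phi_h(x)$ times a factor of at least one, again $\langle g,q\rangle\ge1/2$. □

Define the test set

$$\mathcal B=\Big\{(z,y):\|z\|_1\le14,\ \sum_b\|y^{(b)}\|\le14\Big\}.$$

**Lemma 6.4 (large gap).** *If $\Lambda$ is a sufficiently large constant, there is $c_0>0$ such that every point $X=(z,y)$ with $a_T<1/16$ satisfies*

$$\max_{X'\in\mathcal B}\langle\nabla F(X),X-X'\rangle\ge c_0.$$

The point $X$ need not belong to $\mathcal B$. This is why one function serves for all feasible sets.

*Proof.* The maximum splits as $V_z+V_y$. Let $g_{\max}$ be the largest block norm of $\nabla_yF$. Then $V_y=\langle\nabla_yF,y\rangle+14g_{\max}$.

For $1\le t\le T$, the partial derivatives of $Q$ in $a_t$ and $\bar a_t$ are nonnegative. Here we use that $\Psi'(a_t)\ne0$ implies $\bar a_t>0$, and that $\kappa(\tau-j)\ne0$ with $j\ge1$ implies $\tau>0$. Each partial derivative vanishes when its variable exceeds $1/2$.

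Lemma 6.3(i) therefore applies to the hidden block of each active level, with $\bar h=1$ for markers and $\bar h=r$ otherwise. These values of $\bar h$ sum to at most $10$. All other blocks contribute nonnegatively to $\langle\nabla_yF,y\rangle$. Hence

$$V_y\ge4g_{\max}\ge0.\tag{5}$$

For the clock variable, note that $\|\nabla_z(F-\Lambda JW)\|\le CJ$, with $C$ independent of $\Lambda$. This gradient vanishes when $\|z\|\ge3$.

Suppose $u\le2\delta$. Choose $\sigma\in\{\pm1\}$ with $\sigma\zeta'(\tau)\ge0$, and put $q=\nu+\sigma\hat\gamma/2$. The point $z-q$ has at most five nonzero coordinates and norm below $3$, so it is an allowed test point. Moreover, $\|q\|\le1/\sqrt2$ and $\langle\nabla u,q\rangle\ge u$. Thus

$$\langle\nabla W,q\rangle\ge(1+\|z\|^2)\,u\,(1-\|q\|)\ge u/4.\tag{6}$$

*Case 1: $u\le\delta$.* Here $\nabla_zF=\Lambda J\nabla W+s_0\mu\hat\gamma$, where $s_0=G-\partial_\tau Q$. If $\tau<0$, then $\Sigma=1$ locally and $s_0\le-1$. If $\tau>J+1$, then $\Sigma=0$ locally and $s_0\ge1$. We may therefore choose $\sigma$ in (6) with $\sigma s_0=|s_0|$, which gives $V_z\ge\mu|s_0|/2$. By (5), it remains to show that $g_{\max}<1/4$ implies $|s_0|\ge1$.

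Let $I=\{t\in\mathbb Z:|t/m-\tau|\le1\}$. If $a_t<1/8$ throughout $I$, then $\Sigma(\cdot,y)=0$ near $\tau$, and $s_0\ge1$.

Otherwise some $t_0\in I$ has $a_{t_0}\ge1/8$, and necessarily $t_0<T$. Suppose a level $t\in I\cap[1,T]$ has a neighbor with alignment at least $1/8$. If $a_t\le1/4$, then $\partial Q/\partial a_t\ge16r$, and Lemma 6.3(ii) contradicts $g_{\max}<1/4$. So $a_t>1/4$.

Propagating in both directions gives $a_t\ge1/8$ for all $t\in I$ with $t\le T$. Since $a_T<1/16$, the whole interval $I$ lies below $T$. Applying Lemma 6.3(ii) with $h=1$ now gives $\bar a_t>1/4$ at every marker in $I$. Thus $\Sigma(\cdot,y)=1$ near $\tau$, and $s_0\le-1$.

*Case 2: $\delta<u\le2\delta$.* By (6), $V_z\ge\Lambda J\delta/4-CJ\ge1$.

*Case 3: $2\delta<u\le4\delta$ and $\tau\ge0$.* Here

$$\nabla_zF=\Lambda J\big[\chi_0'(u)(1+\|z\|^2)(2\nu+\mu\zeta'\hat\gamma)+2\chi_0(u)z\big]+G\mu\hat\gamma.$$

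Let $z_\perp$ be the part of $z$ outside the coordinates supporting $\gamma(\tau)$ and $\hat\gamma$. Put $q=z_\perp+\hat\gamma$, so that $\|z-q\|_1\le4\sqrt5<14$. We have $\zeta'\ge0$ and

$$\langle\hat\gamma,q\rangle=1,\qquad\langle\nu,q\rangle=\|z_\perp\|^2,\qquad\langle z,q\rangle=\|z_\perp\|^2+\langle\gamma(\tau),\hat\gamma\rangle\ge0.$$

The last inequality holds because $\|\gamma\|$ is nondecreasing. Hence $V_z\ge G\mu$.

*Case 4: all remaining points.* Either $\chi_0'(u)=0$, or $\tau<0$ and $\langle\nabla u,z\rangle=2\|\nu\|^2+\mu\zeta'(\tau)\tau\ge0$. In both situations $\langle\nabla W,z\rangle\ge4\delta\|z\|^2$.

Also $\|z\|^2\ge2\delta$. Otherwise $z\in U$ and $|\tau|<1/2$, which gives $u\le\|z\|^2<2\delta$. Testing against the origin yields $V_z\ge8\Lambda J\delta^2-CJ\ge1$. □

### 6.5 Choice of Parameters

In case (a), use block dimension $k=1$. In cases (b) and (c), use the $k$ of the theorem. Let $w'=w/\sqrt k$ in case (b), and $w'=w$ otherwise. Write $K=K_{w'}$. For a small constant $c_*$, set

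$$J=\lfloor c_*\min\{K,H\}\rfloor,\qquad\beta=\min\{n,(c_*K)^2\},\qquad m=\lfloor(c_*K/\sqrt\beta)^{1/p}\rfloor.$$

Choose $K_0$ after $c_*$, large enough that $J\ge4$. In case (a), take $N=\lceil16\Gamma\beta T^2\rceil$, where $\Gamma=(1344\,mD/w)^2$. Otherwise take $N=1$.

We have $J,m\le c_*K$ and $\beta m^2\le(c_*K)^2$. The total dimension $d'=2J+5+TNk$ is therefore at most $K^8D^2/(4w^2)$ in case (a), and at most $kK^2/4$ otherwise.

The set $\mathcal B$ lies in the $\ell_1$ ball of radius $28\sqrt k$ and in the Euclidean ball of radius $28$. Consequently there is an $(84/w')$-Lipschitz affine map $\Pi$ with

$$\Pi(x^0)=0,\qquad\Pi(\mathcal C)\supseteq\mathcal B.$$

In cases (a) and (b), this follows from Lemma 6.1. In case (c), project onto $d'$ directions of the given ball that are orthogonal to the vector from its center to the image of $x^0$, and rescale.

Define $f_i=(2\epsilon D/c_0)\,F_i\circ\Pi$. For small $c_*$, the initial gap is at most $C\epsilon DJ\le\Delta$. Under the hypothesis of Lemma 6.2, the smoothness constant of order $j\le p$ is at most

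$$C\epsilon D\,(w')^{-j-1}(J+\sqrt\beta\,m^p)\le L_p(w')^{p-j}.$$

By Lemma 6.4, every point satisfying (2) has $a_T\ge1/16$.

### 6.6 Hiding the Levels

Draw the levels independently as follows, omitting the index $t$.

- **Sparse rows, case (a).** Let $\theta$ be a uniform basis vector of $\mathbb R^N$. Independently, let $S\subseteq[n]$ be uniform of size $s=\lceil n/\beta\rceil$. Put $\theta_i=(n/s)\mathbf 1_{i\in S}\,\theta$.
- **Dense rows, cases (b) and (c).** Let $\theta$ be uniform in $\{\pm k^{-1/2}\}^k$. Put $\theta_i=\theta+\sqrt{\beta/k}\,(Z_i-\bar Z)$, where the $Z_i$ are independent standard Gaussian vectors and $\bar Z$ is their average.

Sparse rows satisfy $\mathbb E_i\|\theta_i-\theta\|^2\le\beta$. For dense rows, all Gaussian vectors have norm at most $3\sqrt k$ except with probability $nTe^{-2k}\le1/8$. In that event, $\|\theta_i-\theta\|\le6\sqrt\beta$ at every level. The instance is therefore admissible with probability at least $7/8$.

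Say that $x\in\mathcal C$ *hits* level $t$ if $a_t\ge1/16$ at $\Pi(x)$. Put $B=\lfloor2^{-15}\beta\rfloor$.

**Lemma 6.5.** *(i) A fixed feasible point hits a given level with probability at most $\pi_0=1/(16\beta T^2)$.*

*(ii) A procedure that adaptively reads at most $B$ rows of a level and proposes at most $B$ feasible points hits that level with probability at most $1/8$.*

*Proof.* Consider sparse rows. Feasible points have $\|y\|\le84D/w$, so at most $\Gamma$ coordinates are as large as $r/16$. The probability in (i) is thus at most $\Gamma/N\le\pi_0$. For (ii), follow the run in which all rows read are zero. Its indices meet $S$ with probability at most $2B/\beta$, and its proposals hit with probability at most $B\pi_0$. The sum is below $1/8$.

For dense rows, Hoeffding's inequality bounds the probability in (i) by $e^{-k/512}$, which is at most $\pi_0$ for large $K_0$. For (ii), assume $B\ge1$. By exchangeability, we may suppose that the rows read are the first $B$. Given $\theta$, each of their coordinates has covariance $(\beta/k)(I_B-\mathbf 1\mathbf 1^\top/n)$.

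Compare this with the law in which these rows have the same covariance, have mean zero, and are independent of $\theta$. The Kullback–Leibler divergence is

$$\frac{kB}{2\beta(1-B/n)}\le2^{-15}k.$$

Under the comparison law, a hit has probability at most $Be^{-k/512}\le e^{-k/1024}$. The inequality $P(A)\log(1/P'(A))\le\mathrm{KL}(P\|P')+\log2$ then bounds the true probability by $1/32+1024(\log2)/k\le1/8$. □

### 6.7 Counting Queries

For $1\le t\le T$, obtain $F_i^{[t]}$ from $F_i$ by replacing $\Psi(a_s)$ and $\Psi(\bar a_s/2)$ by zero for all $s\ge t$, and $\Phi(a_t)$ by $a_t$. Put $F_i^{[T+1]}=F_i$.

The two remaining occurrences of $\theta_t$ cancel. Thus $F_i^{[t]}$ depends only on the hidden data of the levels below $t$ and on the single row $\theta_{t,i}$. It agrees with $F_i$ near any point that hits none of the levels $t,\dots,T$.

Consider an algorithm that makes at most $T(B+1)/2\le T\beta$ queries, counting its output as a final query. Run it against a simulated oracle with a counter $t$, initially $1$. On query $(i,x)$, the oracle increases $t$ by one if $x$ hits level $t$. It then answers using $F_i^{[t]}$.

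Call a query *lucky* if it hits a level above the value of the counter just before that query. Until the counter reaches $s$, the simulated run does not use level $s$. By Lemma 6.5(i), some query is lucky with probability at most $T\beta\cdot T\pi_0=1/16$. If none is lucky, the simulated and true runs agree, and success requires the counter to reach $T+1$.

Call a level *short* if the counter reaches it and leaves it within the next $B$ queries. Condition on the lower levels and on the algorithm's randomness. Lemma 6.5(ii) shows that each level is short with probability at most $1/8$. Reaching $T+1$ within the budget requires at least $T/2$ short levels, which by Markov's inequality has probability at most $1/4$.

The success probability is therefore at most $5/16$. An algorithm that succeeds with probability $2/3$ on every admissible instance would achieve at least $\frac78\cdot\frac23>\frac5{16}$. Hence the required number of queries is at least

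$$\frac{T(B+1)}2-1\ge cJm\beta\ge c\min\{n,K^2\}^{1-\frac1{2p}}K^{\frac1p}\min\{K,H\}.$$

It remains to obtain the term $n$. Let $e$ be a unit vector along a diameter of $\mathcal C$. Set one uniformly chosen component equal to $\pm3n\epsilon\langle e,x\rangle$, with a uniform sign, and set all others to zero. This instance is individually smooth, and its initial gap is at most $3\epsilon D\le\Delta$.

At every point, the Frank–Wolfe gaps for the two signs sum to $3\epsilon D$, so no output works for both. Fewer than $n/6$ queries find the nonzero component with probability below $1/6$, and so succeed with probability below $2/3$. The larger of the two lower bounds is at least $c\,\mathcal R(w')$, which proves Theorem 5.1. □
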